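\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\prf}{\noindent{\bf Proof: }}
\newcommand{\qqed}{\hfill$\rule{.05in}{.1in}$\vspace{.3cm}}
\newcommand{\step}[1]{\medskip\noindent{\bf\em #1}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\rone}{\rho_{\rm one}}

\journal{arXiv.org}

\begin{document}

\begin{frontmatter}

\title{Range and Severity of Braess' Paradox in Two-Terminal Traffic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For Braess' four-node network with linear travel times, Pas and Principio, and then Zverovich and Avineri, found the total flows at which the new link increases the equilibrium travel time. We ask what effect one new link can have, as a function of the total flow $Q$, in an arbitrary network with one origin and one destination. For travel times $\al+\be f$ with $\al,\be\ge0$, we prove that the possible changes in equilibrium travel time are exactly the continuous piecewise linear functions $D$ with $\int_0^Q D\le0$ for all $Q$. In particular, the paradox can occur on any prescribed finite union of open intervals that is bounded away from zero and infinity.

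We also determine how severe the paradox can be throughout a range $Q_0\le Q\le\la Q_0$. If travel times are linear and any number of links may be added, the sharp bound on the ratio of travel times is $K^2/(K^2-1)$, where $\la=K(K-1)/2$ and $K\ge2$. This extends the classical bound $4/3$, which is the case $\la=1$. The sharp bound is found for polynomial travel times with non-negative coefficients as well. For linear travel times and one added link, it is $1+(6-4\sqrt2+o(1))/\la$ as $\la\to\infty$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

When every driver takes a quickest route, traffic settles at a user equilibrium \cite{War,Bec}. Braess \cite{Bra} discovered that an extra link may lengthen every journey at equilibrium. Whether this happens depends on the total flow, and a road has to serve many different total flows during its life. The effect of a new link is therefore a function of the total flow. It is natural to ask which functions can arise.

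For the four-node network with linear travel times, this function is well understood. Pas and Principio \cite{Pas} found the interval of total flows on which the paradox occurs in the symmetrical case. Zverovich and Avineri \cite{ZA} treated arbitrary linear travel times (see also Frank \cite{Fra}). They also introduced the pseudo-paradox, in which the new link changes nothing on a whole interval of total flows. Whenever their symmetrical network exhibits the paradox, increasing the flow produces first an improvement, then Braess' paradox, and finally the pseudo-paradox.

For general networks, several restrictions are known. With linear travel times, the equilibrium travel time is piecewise linear in the total flow, and the equilibrium may pass through exponentially many breakpoints \cite{KW,CDS}. Nagurney \cite{Nag} showed, under additional assumptions, that a route causing the paradox is abandoned at high demand. The closest work to ours is by Verbree and Cherukuri \cite[Section 5]{VC}. They compared networks over a range of demands, and proved that paths which are harmful at one demand must be beneficial at a lower one. The underlying inequality, that new links cannot increase the integral of the equilibrium travel time from zero, follows from the variational principle of \cite{Bec}. We prove that there is no further restriction on the change in travel time, even if only one link is added.

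The severity of the paradox has mostly been studied at a single total flow. For linear travel times, new links can increase the travel time by a factor of at most $4/3$ \cite{RT,Rou06}. For polynomials of degree $p$ with non-negative coefficients, the factor is bounded by the price of anarchy \cite{Rou03}, and its worst case has order $p/\ln p$ \cite{Rou06}. For arbitrary travel times, $k$ new links give a factor of at most $k+1$ \cite{LRTW}. We find the largest factor that can be sustained on a whole range of total flows. With linear travel times, one link is as harmful as any number of links at a single total flow. On a wide range this turns out to be false.

Section 2 contains the notation, and Section 3 describes the equilibria that we need. The theorems are formulated in Section 4. Their consequences for the paradox and the pseudo-paradox are given in Section 5, together with a numerical example. The theorems are proved in Section \ref{Proof}.

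\section{Network Configurations and Notation}

A {\em network} is a finite directed graph, possibly with parallel links, that has an origin $a$, a destination $d$ and at least one path from $a$ to $d$. It is {\em linear} if the travel time on each link $e$ is $\al_e+\be_ef_e$, where $f_e$ is the flow on $e$ and $\al_e,\be_e\ge0$. Thus zero delay parameters are allowed, as at the end of Section 4 in \cite{ZA}. A network has {\em degree $p$} if its travel times are polynomials of degree at most $p$ with non-negative coefficients. Here $p\ge1$ is an integer.

A {\em flow} is a non-negative vector $f$ that is conserved at all nodes other than $a$ and $d$. Its value is the net outflow from $a$. Let $\Phi(f)$ be the sum, over all links $e$, of the integral of the travel time from $0$ to $f_e$. Let $V(Q)$ be the minimum of $\Phi$ over flows of value $Q\ge0$, and let $T(Q)$ be the travel time at equilibrium for the total flow $Q$. We write $z_+=\max\{z,0\}$. Piecewise linear functions always have finitely many pieces.

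The following facts are known.
\begin{itemize}
\item[(F1)] Equilibrium flows minimise $\Phi$. The function $T$ is continuous and non-decreasing, and $V(Q)=\int_0^QT$ (see \cite{Bec} and \cite[Proposition 3.1]{CDS}).
\item[(F2)] In a linear network, $T$ is piecewise linear and every piece has a non-negative intercept \cite[Section 4]{CDS}. Hence $T(Q)/Q$ is non-increasing.
\item[(F3)] Let $f$ be a flow and let $\pi$ be a function on the nodes. Suppose that the rise $\pi(j)-\pi(i)$ along every link $(i,j)$ is at most its travel time, with equality if the link carries flow. Then $f$ is an equilibrium with travel time $\pi(d)-\pi(a)$ (e.g.\ see \cite[Lemma 3]{KW}). We call $\pi$ a {\em potential} for $f$.
\end{itemize}

A {\em configuration} $N/N^+$ consists of a network $N$ and a network $N^+$ obtained from it by adding links. It is a {\em one-link configuration} if exactly one link is added. Quantities for $N^+$ carry the superscript $+$. The {\em effect} of the configuration is the function $T^+-T$, and Braess' paradox occurs where the effect is positive. Every flow in $N$ is a flow in $N^+$, so
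\begin{equation}\label{VV}
V^+(Q)\le V(Q)\quad\mbox{for all }Q\ge0.
\end{equation}

For real $t$, put
$$
U(t)=\sup_{Q\ge0}\,\{tQ-V(Q)\}=\int_0^\infty(t-T(Q))_+\,dQ.
$$
If $T$ is strictly increasing and unbounded, its inverse is denoted by $P$, with $P(t)=0$ for $t\le T(0)$. In this case $U(t)=\int_0^tP$ for $t\ge0$.

Finally, let $\la\ge1$. A configuration {\em sustains the ratio $r$ on a range of width $\la$} if, for some $Q_0>0$,
$$
T^+(Q)\ge rT(Q)>0\quad\mbox{whenever}\quad Q_0\le Q\le\la Q_0.
$$
Let $\rho_p(\la)$ be the supremum of such $r$ over all configurations of degree $p$. Let $\rone(\la)$ be the supremum over linear one-link configurations.

\section{Equilibria in $N$ and $N^+$}

The first lemma records what can be learnt by rescaling a flow.

\begin{lem}\label{L1}
In a network of degree $p$, the following statements hold.
\begin{itemize}
\item[(a)] For every $\la>0$ there are $\ga_0,\dots,\ga_p\ge0$ with sum $T(\la)$ such that
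$$
V(x)\le\sum_{j=0}^p\frac{\ga_j}{j+1}\,x\Big(\frac x\la\Big)^j\quad\mbox{for all }x\ge0,
$$
with equality at $x=\la$.
\item[(b)] The function $A(Q)=V(Q)/Q-T(Q)/(p+1)$ is non-negative and non-decreasing for $Q>0$.
\end{itemize}
\end{lem}

\prf (a) Let $f$ be an equilibrium of value $\la$. Let $\la\ga_j$ be the contribution of the terms of degree $j$ in the travel times to the total time $\la T(\la)$ spent by all drivers. The right-hand side is then $\Phi(xf/\la)$.

(b) Put $u=Q^{-p}$ and $\varphi(u)=V(Q)/Q^{p+1}$. For a flow $f$ of value 1, the quantity $\Phi(Qf)/Q^{p+1}$ is a non-negative combination of the functions $u^{(p-j)/p}$, $0\le j\le p$. As $\varphi$ is the minimum of these quantities over $f$, it is concave and non-decreasing. By (F1), $\varphi'(u)=(p+1)A(Q)/p$, and (b) follows.
\qqed

The next construction rests on two observations about the symmetrical four-node network of \cite{ZA}. First, when this network exhibits the paradox, $U^+-U$ is a quadratic B-spline. Second, the midpoint of its bridge can be given the potential $T^+/2$ at every total flow. Many such networks placed in parallel can therefore share one new link without disturbing each other.

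A {\em block} $B$ is specified by a weight $\ka>0$ and knots $0\le\tau_0\le\tau_1\le\tau_2\le\tau_3\le\infty$. The knot $\tau_0$ is finite, and the finite knots are distinct, except that $\tau_0=\tau_1$ is allowed. If $\tau_3<\infty$, we also require that
\begin{equation}\label{gaps}
\max\{\tau_1-\tau_0,\ \tau_2-\tau_1\}\le(\tau_3-\tau_0)/2.
\end{equation}
Put $P_B(t)=\ka(t-\tau_1)_+$, which is zero if $\tau_1=\infty$. Define a continuous function $P_B^+$, vanishing for $t\le\tau_0$, as follows.
\begin{itemize}
\item If $\tau_3<\infty$, let
$$
q_2=\ka(\tau_3-\tau_1),\qquad q_1=q_2\,\frac{\tau_2-\tau_1}{\tau_3-\tau_0}.
$$
Then $P_B^+$ is linear on $[\tau_0,\tau_2]$ and on $[\tau_2,\tau_3]$, takes the value $q_1$ at $\tau_2$, and equals $P_B$ on $[\tau_3,\infty)$.
\item If $\tau_2<\tau_3=\infty$, let $q_1=\ka(\tau_2-\tau_1)$ and $q_2=\infty$. Then $P_B^+$ is linear on $[\tau_0,\tau_2]$ and equals $P_B$ on $[\tau_2,\infty)$.
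\item If $\tau_2=\infty$, let $q_1=q_2=\infty$ and $P_B^+(t)=\ka(t-\tau_0)_+$.
\end{itemize}

\begin{lem}\label{L2}
For any finite family of blocks, at least one of which has $\tau_1<\infty$, there is a linear one-link configuration with
$$
P=\sum_BP_B\qquad\mbox{and}\qquad P^+=\sum_BP_B^+.
$$
\end{lem}

\begin{center}
\unitlength=1mm
\begin{picture}(120,44)
\put(5,22){\circle*{1.6}}\put(30,22){\circle*{1.6}}
\put(60,37){\circle*{1.6}}\put(60,7){\circle*{1.6}}
\put(90,22){\circle*{1.6}}\put(115,22){\circle*{1.6}}
\put(60,27){\circle*{1.6}}\put(60,17){\circle*{1.6}}
\put(5,22){\vector(1,0){24}}\put(90,22){\vector(1,0){24}}
\put(30,22){\vector(2,1){29}}\put(30,22){\vector(2,-1){29}}
\put(60,37){\vector(2,-1){29}}\put(60,7){\vector(2,1){29}}
\put(60,37){\vector(0,-1){9}}\put(60,17){\vector(0,-1){9}}
\put(1,21){$a$}\put(117,21){$d$}\put(28,17){$a'$}\put(89,17){$d'$}
\put(59,39){$b$}\put(59,2){$c$}\put(55,26){$h$}\put(54,16){$h'$}
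\put(39,31){\small$\be_1f$}\put(76,31){\small$\de$}
\put(42,10){\small$\de$}\put(75,10){\small$\be_1f$}
\thicklines\put(60,27){\vector(0,-1){9}}
\end{picture}

{\bf Figure 1.} The network of a block. The new link is $(h,h')$.
\end{center}

\prf We first treat one block and then join the blocks together.

\step{One block:} Suppose that $\tau_1<\infty$. With the convention $1/\infty=0$, put
$$
\de=\tau_1-\tau_0,\qquad \be_0=\frac1\ka-\frac\de{q_2},\qquad \be_1=\frac{2\de}{q_2},\qquad \be_3=\frac\de{q_1}-\frac{2\de}{q_2}.
$$
These numbers are non-negative by (\ref{gaps}). In Figure 1, assign the following travel times:
$$
\begin{array}{ll}
(\tau_0+\be_0f)/2&\mbox{on $(a,a')$ and $(d',d)$;}\\
\be_1f&\mbox{on $(a',b)$ and $(c,d')$;}\\
\de&\mbox{on $(a',c)$ and $(b,d')$;}\\
\be_3f/2&\mbox{on $(b,h)$ and $(h',c)$;}\\
0&\mbox{on $(h,h')$.}
\end{array}
$$
Without $(h,h')$, the flow splits equally between the two outer paths. Hence $T=\tau_1+Q/\ka$, whose inverse is $P_B$.

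With $(h,h')$, send a flow $g$ along the middle path and $(Q-g)/2$ along each outer path. Take $g=Q$ for $Q\le q_1$, let $g$ decrease linearly from $q_1$ to $0$ on $[q_1,q_2]$, and take $g=0$ afterwards. If $q_2=\infty$, take $g=\min\{Q,q_1\}$. For $q_1\le Q\le q_2$ we then have $\be_1(Q+g)/2+\be_3g=\de$. Define
\begin{align*}
\pi(a)&=0,&\pi(a')&=(\tau_0+\be_0Q)/2,\\
\pi(b)&=\pi(a')+\be_1(Q+g)/2,&\pi(c)&=\pi(a')+\min\{\de,(\be_1+\be_3)Q\},\\
\pi(d')&=\pi(c)+\be_1(Q+g)/2,&\pi(d)&=\pi(b)+\pi(c),
\end{align*}
and
\begin{equation}\label{mid}
\pi(h)=\pi(h')=\pi(d)/2.
\end{equation}
The rise along $(a',c)$ and $(b,d')$ is at most $\de$, with equality for $Q\ge q_1$. Also, $\pi(c)-\pi(b)$ equals $\be_3g$ for $Q\le q_2$ and is non-positive afterwards. Thus $\pi$ is a potential, and $T^+=\pi(d)$.

The function $T^+$ starts at $\tau_0$ and can have breakpoints only at $q_1$ and $q_2$. If $q_1$ is finite, then $T^+(q_1)=\tau_1+q_1(1/\ka+\de/q_2)=\tau_2$. If $q_2$ is finite, then $T^+=T$ on $[q_2,\infty)$ and $T(q_2)=\tau_3$. If $q_2=\infty$, the last piece of $T^+$ has slope $1/\ka$. In all cases, the inverse of $T^+$ is $P_B^+$.

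If $\tau_1=\infty$, use instead the single path $a-h-h'-d$, with the time $(\tau_0+f/\ka)/2$ on $(a,h)$ and $(h',d)$ and the time $0$ on $(h,h')$. Again (\ref{mid}) holds.

\step{Several blocks:} Identify all copies of $a$, of $d$, of $h$, of $h'$ and of the link $(h,h')$. This gives $N^+$, and $N$ is $N^+$ without $(h,h')$. No path from $a$ to $d$ in $N$ passes through $h$ or $h'$. Hence the blocks act in parallel, and $P=\sum P_B$.

For $N^+$, fix $t\ge0$. Each block has a flow of value $P_B^+(t)$ and a potential with $\pi(a)=0$, $\pi(h)=\pi(h')=t/2$ and $\pi(d)=t$. Indeed, if $t<\tau_0$, we may take the zero flow and multiply its potential by $t/\tau_0$. These potentials agree on the shared nodes, and the shared link has zero travel time at any flow. By (F3), the sum of the flows is an equilibrium, with travel time $t$ if it is non-zero. Therefore $P^+=\sum P_B^+$.
\qqed

The function
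$$
H(t)=\frac1\ka\int_0^t(P_B^+-P_B)
$$
depends only on the knots, and we call it the {\em profile} of the block. It has the following properties.
\begin{itemize}
\item[(H1)] $H=0$ on $[0,\tau_0]$. If $\tau_0<\tau_1$, then $H$ is a positive multiple of $(t-\tau_0)^2$ between $\tau_0$ and $\tau_1$.
\item[(H2)] If $\tau_3<\infty$, then $H=0$ on $[\tau_3,\infty)$. If $\tau_2<\tau_3=\infty$, then $H$ is constant on $[\tau_2,\infty)$. If $\tau_1<\tau_2=\infty$, then $H$ is linear on $[\tau_1,\infty)$.
\end{itemize}
Only the first statement in (H2) needs a calculation:
$$
2\int_0^{\tau_3}P_B^+=q_1(\tau_3-\tau_0)+q_2(\tau_3-\tau_2)=q_2(\tau_3-\tau_1)=2\int_0^{\tau_3}P_B.
$$

The next configurations use the same congestible links in two different arrangements. This is also the mechanism of Braess' example and of Roughgarden's Braess graphs \cite{Rou06}.

\begin{lem}\label{L3}
Let $0<u<x$, where $x/u$ is rational. There is a configuration of degree $p$ such that, for $0\le Q\le x$,
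$$
T(Q)=1-\frac ux+\frac{uQ^p}{x^{p+1}}\qquad\mbox{and}\qquad T^+(Q)=\min\{1,(Q/u)^p\}.
$$
\end{lem}

\prf After changing the unit of flow, we may assume that $u$ and $x$ are integers. Take disjoint links $e=0,1,\dots,ux-1$, each with the travel time $f^p/x$. Put $\pi(a)=0$ and $\pi(d)=1$. Let $\pi$ equal $\lfloor e/u\rfloor/x$ at the tail of $e$ and $(\lfloor e/u\rfloor+1)/x$ at its head.

For $\sigma\in\{u,x\}$, the {\em $\sigma$-connectors} are the following links:
\begin{itemize}
\item from $a$ to the tail of $e$, for $e<\sigma$;
\item from the head of $e$ to the tail of $e+\sigma$, for $e<ux-\sigma$;
\item from the head of $e$ to $d$, for $e\ge ux-\sigma$.
\end{itemize}
Each connector has a constant travel time equal to the rise of $\pi$ along it. This time is zero for $\sigma=u$ and non-negative for $\sigma=x$. The $\sigma$-connectors arrange the numbered links into $\sigma$ internally disjoint paths from $a$ to $d$.

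Let $N$ contain only the $x$-connectors, and let $N^+$ contain both kinds. Each of the $x$ paths of $N$ has $u$ numbered links and connectors of total time $1-u/x$. This gives the formula for $T$.

In $N^+$, let $f^\sigma$ send one unit along each of the $\sigma$ paths. Both $f^u$ and $f^x$ put a unit flow on every numbered link. For $Q\le u$, the flow $(Q/u)f^u$ has the potential $(Q/u)^p\pi$. For $u\le Q\le x$, the convex combination of $f^u$ and $f^x$ with value $Q$ has the potential $\pi$.
\qqed

The last lemma is specific to one new link. Its proof is an exchange argument based on the standard conformal decomposition of flows \cite{Roc}.

\begin{lem}\label{L4}
In a one-link configuration, for all $t,s\ge0$,
$$
U(t+s)+U^+(t-s)\le U^+(t+s)+U(t).
$$
\end{lem}

\prf Let $f$ and $f^+$ be cycle-free equilibria in $N$ and $N^+$, with arbitrary values $Q$ and $Q^+$. Decompose $f^+-f$ into signed flows along simple cycles and simple paths between $a$ and $d$ in the underlying undirected graph, each agreeing in sign with $f^+-f$ on the links that it uses. Let $\Delta$ be the sum of the terms that use the new link, and let $\theta$ be its value. The amounts carried by these terms add up to the flow of $f^+$ on the new link, which is at most $Q^+$. Hence $\theta\ge-Q^+$.

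On every link, $f+\Delta$ and $f^+-\Delta$ lie between $f$ and $f^+$ and have the same sum. They are therefore flows, and by convexity
$$
\Phi(f+\Delta)+\Phi(f^+-\Delta)\le V(Q)+V^+(Q^+).
$$
Moreover, $f^+-\Delta$ is a flow in $N$. For $t\ge0$, every flow $f'$ of value $Q'$ satisfies $tQ'-\Phi(f')\le U(t)$; this is trivial if $Q'<0$. Consequently,
\begin{align*}
U^+(t+s)+U(t)&\ge(t+s)(Q+\theta)+t(Q^+-\theta)-V(Q)-V^+(Q^+)\\
&\ge\big[(t+s)Q-V(Q)\big]+\big[(t-s)Q^+-V^+(Q^+)\big].
\end{align*}
It remains to take the supremum over $Q$ and $Q^+$.
\qqed

\section{Braess' Paradox over a Range of Total Flows}

Our first theorem describes every effect that a new link can have.

\begin{thm}\label{T1}
For a function $D:[0,\infty)\to\mathbb R$, the following are equivalent:
\begin{itemize}
\item[(a)] $D=T^+-T$ for some linear one-link configuration;
\item[(b)] $D=T^+-T$ for some linear configuration;
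\item[(c)] $D$ is continuous and piecewise linear, and $\int_0^QD\le0$ for all $Q\ge0$.
\end{itemize}
\end{thm}

The new implication is from (c) to (a). The realisation is exact on the whole half-line, but the travel time $T$ in it may be much larger than $D$. The next two theorems show that a small relative effect is unavoidable when the paradox persists over a wide range.

\begin{thm}\label{T2}
Let $\la\ge1$. There is a unique $x>\la$ such that
\begin{equation}\label{xeq}
\frac{(p+1)x}{(p+1)x-p}=\frac{x^{p+1}}{\la^p\,((p+1)x-p\la)},
\end{equation}
and $\rho_p(\la)$ is the common value of the two sides. The supremum is attained if $x$ and $\la$ are rational. In particular,
$$
\rho_1(\la)=\frac{K^2}{K^2-1},\qquad\mbox{where}\quad\la=\frac{K(K-1)}2,\quad K\ge2.
$$
\end{thm}

Here $K$ is a real number. For the widths $1,3,6,10$, the linear bounds are $4/3$, $9/8$, $16/15$, $25/24$. If $\la=1$, then $x^p=p+1$ and the bound is the price of anarchy found in \cite{Rou03}. For $p=4$, the usual degree of BPR functions, the bound falls from about $2.15$ at $\la=1$ to about $1.45$ at $\la=2$.

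\begin{thm}\label{T3}
For linear one-link configurations,
$$
1-\frac1{\rone(\la)}\le\frac{6-4\sqrt2}{\la-\sqrt\la-1}\quad\mbox{if }\la\ge3,
$$
and
$$
\lim_{\la\to\infty}\la\,(\rone(\la)-1)=6-4\sqrt2=0.343\ldots
$$
\end{thm}

By Theorem \ref{T2}, $\la(\rho_1(\la)-1)\to1/2$. Thus one link can reproduce the difference $T^+-T$ of any linear configuration, but not always the ratio $T^+/T$.

The suprema in Theorems \ref{T2} and \ref{T3} do not change if all links must have positive delay parameters. To see this, add $\ep f$ to every travel time and let $\ep\to0$. The perturbed convex functions $V$ and $V^+$ converge pointwise to the original ones, which are continuously differentiable. Hence $T$ and $T^+$ converge uniformly on $[Q_0,\la Q_0]$.

\section{Improvement, Braess' Paradox and the Pseudo-Paradox}

For a configuration $N/N^+$, put
$$
{\cal B}=\{Q>0:T^+(Q)>T(Q)\},\qquad{\cal G}=\{Q>0:T^+(Q)<T(Q)\}.
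$$
Braess' paradox occurs on ${\cal B}$, and the network is improved on ${\cal G}$. The pseudo-paradox of \cite{ZA} occurs on the non-degenerate intervals that meet neither set. The following corollary lists all possible arrangements of these three situations.

\begin{cor}\label{C1}
Two sets ${\cal B},{\cal G}\subseteq(0,\infty)$ arise from a linear one-link configuration if and only if
\begin{itemize}
\item[(a)] they are disjoint, and each is a finite union of open intervals;
\item[(b)] ${\cal B}$ is bounded;
\item[(c)] if ${\cal B}\ne\emptyset$, then ${\cal G}\ne\emptyset$ and $\inf{\cal G}<\inf{\cal B}$.
\end{itemize}
\end{cor}

\prf Let $D$ satisfy Theorem \ref{T1}(c). Then (a) is clear. If ${\cal B}$ were unbounded, $D$ would eventually be positive and linear, so its integral would tend to $+\infty$. If (c) failed, the integral of $D$ up to the end of the first component of ${\cal B}$ would be positive.

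Conversely, let $D$ be a positive tent function on each component of ${\cal B}$ and a negative one on each bounded component of ${\cal G}$. On an unbounded component $(q,\infty)$ of ${\cal G}$, put $D(Q)=q-Q$. Let $D=0$ elsewhere. If ${\cal B}\ne\emptyset$, the first component of ${\cal G}$ is bounded and lies to the left of ${\cal B}$. Make the area of its tent larger than the total area of the positive tents, and apply Theorem \ref{T1}.
\qqed

In particular, every finite union of open intervals that is bounded away from zero and infinity is the set ${\cal B}$ of one link.

\begin{cor}\label{C2}
Suppose that a linear configuration sustains a ratio $r>1$ on a range of width $\la$. Then
$$
\la\le\frac12\left(\frac r{r-1}-\sqrt{\frac r{r-1}}\right).
$$
\end{cor}

\prf By Theorem \ref{T2}, $K^2\le r/(r-1)$, and $K(K-1)/2$ increases with $K$.
\qqed

For instance, an increase of $10\%$ cannot persist while the total flow is multiplied by four.

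As a numerical example, take two blocks of weight 3 with the knots $(0,1,2,3)$ and $(4,5,6,7)$. In both of them, $\de=1$, $\be_1=1/3$ and $\be_0=\be_3=1/6$. Lemma \ref{L2} gives a one-link configuration with
$$
T=\min\{1+Q/3,\ 3+Q/6\},\qquad
T^+=\left\{\begin{array}{ll}
Q&\mbox{if }0\le Q\le2;\\
(Q+6)/4&\mbox{if }2\le Q\le6;\\
1+Q/3&\mbox{if }6\le Q\le9;\\
(Q+7)/4&\mbox{if }9\le Q\le17;\\
(Q+25)/7&\mbox{if }17\le Q\le24;\\
3+Q/6&\mbox{if }Q\ge24.
\end{array}\right.
$$
The new link is beneficial on $(0,1.5)$ and $(9,15)$, and it causes Braess' paradox on $(1.5,6)$ and $(15,24)$. The pseudo-paradox occurs on $[6,9]$ and $[24,\infty)$.

\section{Proof of the Theorems}\label{Proof}

\subsection*{Proof of Theorem \ref{T1}}

Clearly (a) implies (b), and (b) implies (c) by (F1), (F2) and (\ref{VV}). Assume (c), and put
$$
W(Q)=-\int_0^QD\ge0.
$$
It suffices to realise $\ep D$ for some $\ep>0$, because all travel times can then be divided by $\ep$. We will write $W$ as a non-negative combination of profiles, which solves the problem to first order in $\ep$. A fixed-point argument will remove the error.

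\step{Step 1: Coefficients.} Let ${\bf s}$ be a mesh $0=s_0<s_1<\dots<s_n$ with $n\ge2$. For a continuously differentiable function $F$ on $[0,\infty)$ that is eventually quadratic, define
\begin{align*}
L^{\bf s}_j(F)&=F(s_j)+\tfrac12(s_{j+1}-s_j)F'(s_j)\qquad(1\le j\le n-1),\\
L^{\bf s}_n(F)&=F'(s_n),\qquad L^{\bf s}_{n+1}(F)=F''(\infty).
\end{align*}
Here `quadratic' means a polynomial of degree at most two. These are the usual coefficient functionals for quadratic B-splines \cite{dB}, adapted to a half-line. We need two of their properties.

First, if $j\le n-1$ and $F$ is quadratic on $[s_j,s_{j+1}]$, then
\begin{equation}\label{right}
L^{\bf s}_j(F)=F(s_{j+1})-\tfrac12(s_{j+1}-s_j)F'(s_{j+1}).
\end{equation}

Second, suppose that $F$ is quadratic on every mesh interval and on $[s_n,\infty)$. Then
\begin{equation}\label{uniq}
F(0)=F'(0)=L^{\bf s}_1(F)=\dots=L^{\bf s}_{n+1}(F)=0\quad\Longrightarrow\quad F=0.
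\end{equation}
Indeed, if $F$ and $F'$ vanish at $s_{j-1}$, then $F=\ga(t-s_{j-1})^2$ on the next piece. As $L^{\bf s}_j(F)$ is a positive multiple of $\ga$, (\ref{uniq}) follows by induction.

\step{Step 2: A mesh of total flows.} Let $Z$ be a finite set consisting of $0$, the breakpoints of $D$, the isolated zeros of $W$, and one larger point at which $W'\ge0$. Such a point exists because $W$ is eventually a non-negative quadratic.

For small $\eta>0$, divide each interval between consecutive points of $Z$ into equal parts of length between $\eta$ and $1.1\eta$. Then move the first positive division point to the left by $0.1\eta$. This gives a mesh ${\bf Q}$ with points $0=Q_0<Q_1<\dots<Q_n$, and it contains $Z$. Every gap is smaller than the sum of any two others, and $Q_1<Q_2/2$. Put $w_j=L_j^{\bf Q}(W)$. Then $w_n\ge0$ and $w_{n+1}\ge0$.

We claim that, for small $\eta$ and $1\le j\le n-1$,
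\begin{equation}\label{pos}
w_j=0\ \mbox{ if }\ W(Q_j)W(Q_{j+1})=0,\qquad w_j>0\ \mbox{ otherwise}.
\end{equation}
Since $W\ge0$, the derivative $W'$ vanishes at every positive zero of $W$. The first statement therefore follows from the definition of $L_j^{\bf Q}$ or from (\ref{right}).

For the second, consider an interval between consecutive points of $Z$ on which $W$ is not identically zero. Then $W>0$ in its interior. Near an endpoint $z>0$ with $W(z)=0$, we have $W=\ga(Q-z)^2$ with $\ga>0$. Hence $w_j=\ga(Q_j-z)(Q_{j+1}-z)$, which is positive unless $z\in\{Q_j,Q_{j+1}\}$. Near the endpoint $0$, we have $W'\ge0$, so $w_j\ge W(Q_j)>0$. On the rest of the interval, $W$ has a positive lower bound independent of $\eta$, and $w_j=W(Q_j)+O(\eta)$. This proves (\ref{pos}).

Fix such a mesh, and let $I=\{j:w_j>0\}$. Let $\widehat H_i$ be the profile with the knots $(Q_{i-1},Q_i,Q_{i+1},Q_{i+2})$, where $Q_j=\infty$ for $j>n$. By (H1), (H2) and (\ref{right}),
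\begin{equation}\label{dual}
L_j^{\bf Q}(\widehat H_i)=0\quad(j\ne i),\qquad m_i:=L_i^{\bf Q}(\widehat H_i)>0.
\end{equation}

\step{Step 3: The blocks.} Let ${\bf k}=(k_i)_{i\in I}$ range over the box
$$
{\cal K}=\prod_{i\in I}\Big[\frac{w_i}{2m_i},\ \frac{3w_i}{2m_i}\Big].
$$
All estimates below are uniform in ${\bf k}\in{\cal K}$ as $\ep\to0$. Define the target functions
$$
T(Q)=-\ep D(0)+Q-\ep\sum_{i\in I,\ i\le n}k_i(Q-Q_i)_+,\qquad T^+=T+\ep D.
$$
Note that $D(0)\le0$ by (c). Both functions have slopes $1+O(\ep)$, so they have inverses $P$ and $P^+$ as in Section 2. Put $t_i=T(Q_i)$ and $s_i=T^+(Q_i)$ for $0\le i\le n$, and $t_i=s_i=\infty$ for $i>n$. Then $0=s_0\le t_0$. For $i\le n$, both $s_i$ and $t_i$ equal $Q_i+O(\ep)$.

The function $T$ is concave, and its inverse is
$$
P(t)=(t-t_0)_++\sum_{i\in I,\ i\le n}\ka_i(t-t_i)_+,\qquad\mbox{where}\quad\ka_i=\ep k_i+O(\ep^2)>0.
$$
If $n+1\in I$, put $\ka_{n+1}=\ep k_{n+1}$. Take the following blocks:
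\begin{itemize}
\item a block of weight 1 with the knots $(s_0,t_0,s_1,s_2)$ and profile $H_0$;
\item for each $i\in I$, a block of weight $\ka_i$ with the knots $(s_{i-1},t_i,s_{i+1},s_{i+2})$ and profile $H_i$.
\end{itemize}
By the choice of the mesh, (\ref{gaps}) holds for small $\ep$. We have $\sum P_B=P$. In view of Lemma \ref{L2}, it remains to choose ${\bf k}$ so that $\sum P_B^+=P^+$. Put
$$
\Omega(t)=\int_0^t(P^+-P),\qquad R=\Omega-\sum_{i\in I}\ka_iH_i.
$$
Then
$$
R(t)-H_0(t)=\int_0^t\Big(P^+-\sum_BP_B^+\Big).
$$
The integrand vanishes at $0$, and all its breakpoints are among the $s_j$. Also, $H_0$ is quadratic on $[s_1,s_2]$ and vanishes on $[s_2,\infty)$. Hence $L_j^{\bf s}(H_0)=0$ for all $j$, and $R$ is quadratic on $[s_j,s_{j+1}]$ for $1\le j\le n-1$. By (\ref{uniq}), applied to $R-H_0$, it suffices to achieve
\begin{equation}\label{goal}
L_j^{\bf s}(R)=0\qquad(1\le j\le n+1).
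\end{equation}

\step{Step 4: The equations with $j\notin I$.} These hold for every ${\bf k}\in{\cal K}$.

{\em Case $j\le n-1$.} By (\ref{pos}), $W(Q_l)=0$ for some $l\in\{j,j+1\}$. Then $D(Q_l)=0$, so $s_l=t_l$ and $P^+(s_l)=P(s_l)=Q_l$. Therefore $\Omega'(s_l)=0$, and
$$
\Omega(s_l)=\Big(s_lQ_l-\int_0^{Q_l}T^+\Big)-\Big(s_lQ_l-\int_0^{Q_l}T\Big)=\ep W(Q_l)=0.
$$
Neither $l-1$ nor $l$ belongs to $I$. This follows from (\ref{pos}) and, if $l=n$, from $w_n=W'(Q_n)=0$. For every other $i$, both $H_i$ and $H_i'$ vanish at $s_l$, by (H1) or (H2). Thus $R(s_l)=R'(s_l)=0$. Now $L_j^{\bf s}(R)=0$ by definition if $l=j$, and by (\ref{right}) if $l=j+1$.

{\em Case $j=n$.} Here $D(Q_n)=0$, so $\Omega'(s_n)=0$. By (H1) and (H2), $H_i'(s_n)=0$ for all $i\ne n$. Hence $R'(s_n)=0$.

{\em Case $j=n+1$.} Here $D$ is eventually constant, so $P$ and $P^+$ have the same final slope. By (H2), $H_i''(\infty)=0$ for all $i\le n$. Hence $R''(\infty)=0$.

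\step{Step 5: The equations with $j\in I$.} For $t\ge t_0$, we have
$$
T(P^+(t))-T(P(t))=-\ep D(P^+(t)).
$$
The slopes of $T$ are $1+O(\ep)$, and $P^+(t)=t+O(\ep)$ on bounded intervals. Therefore $\Omega'(t)=\ep W'(t)+O(\ep^2)$ for bounded $t\ge t_0$. The interval $[0,t_0]$ contributes $O(\ep^2)$ to $\Omega$, so also $\Omega(t)=\ep W(t)+O(\ep^2)$. Comparing the final slopes gives $\Omega''(\infty)=\ep W''(\infty)+O(\ep^2)$. Thus $L_j^{\bf s}(\Omega)/\ep\to w_j$.

For $i\in I$, the knots of $H_i$ tend to those of $\widehat H_i$, so $L_j^{\bf s}(H_i)\to L_j^{\bf Q}(\widehat H_i)$. Using (\ref{dual}), we obtain
$$
L_j^{\bf s}(R)/\ep\to w_j-m_jk_j\qquad(j\in I),
$$
uniformly on ${\cal K}$. Consequently, the continuous map
$$
{\bf k}\mapsto\Big(k_j+\frac{L_j^{\bf s}(R)}{\ep m_j}\Big)_{j\in I}
$$
converges uniformly to the constant map whose value is the centre of ${\cal K}$. For small $\ep$ it maps ${\cal K}$ into itself, and it has a fixed point by Brouwer's theorem. At this point all the equations (\ref{goal}) hold. Lemma \ref{L2} now gives a one-link configuration with the effect $\ep D$.
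\qqed

\subsection*{Proof of Theorem \ref{T2}}

On $[\la,\infty)$, the left-hand side of (\ref{xeq}) is greater than 1 and strictly decreasing. The right-hand side increases strictly from 1 to infinity. Hence there is a unique solution $x>\la$. Denote the common value by $\rho$.

\step{Upper bound:} After changing the unit of flow, suppose that $T^+\ge rT>0$ on $[1,\la]$. Applying Lemma \ref{L1}(b) to $N^+$ and then to $N$, we obtain
$$
V^+(1)\ge\frac{T^+(1)}{p+1}\ge\frac{rT(1)}{p+1}=r\big(V(1)-A(1)\big)\ge r\big(V(1)-A(\la)\big).
$$
Also, $T^+\ge rT(\la)$ on $[\la,x]$. Integrating $T^+$ from 1 to $x$ gives
$$
V^+(x)\ge r\big(V(\la)-A(\la)+(x-\la)T(\la)\big)=r\sum_{j=0}^p\frac{\ga_j}{j+1}\,\ell_j,
$$
where the $\ga_j$ come from Lemma \ref{L1}(a) for $N$, and
$$
\ell_j=\la-1+(j+1)\Big(x-\la+\frac1{p+1}\Big)>0.
$$
Equation (\ref{xeq}) says that $x(x/\la)^j=\rho\ell_j$ for $j=0$ and $j=p$. The left-hand side is convex in $j$ and the right-hand side is linear in $j$. Hence $x(x/\la)^j\le\rho\ell_j$ for $0\le j\le p$. By (\ref{VV}) and Lemma \ref{L1}(a),
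$$
V^+(x)\le V(x)\le\rho\sum_{j=0}^p\frac{\ga_j}{j+1}\,\ell_j.
$$
The sum is positive because $T(\la)>0$. Thus $r\le\rho$.

\step{Lower bound:} Suppose first that $x$ and $\la$ are rational, and put $w=(p+1)(x-\la)$. Take the configuration of Lemma \ref{L3} with $u=1$, and multiply its travel times by $w$. Join it in series with the configuration of Lemma \ref{L3} with $u=\la$. For $1\le Q\le\la$, we have $T^+(Q)=w+(Q/\la)^p$ and
\begin{align*}
T(Q)&=w\Big(1-\frac1x\Big)+1-\frac\la x+\frac{(w+\la)Q^p}{x^{p+1}}\\
&=w\,\frac{(p+1)x-p}{(p+1)x}+\frac{(p+1)x-p\la}{x^{p+1}}\,Q^p=\frac{T^+(Q)}\rho.
\end{align*}
In general, replace $x$ in the two parts by numbers $x',x''>\la$ such that $x'$ and $x''/\la$ are rational, and keep $w$. On $[1,\la]$, the function $T^+$ is unchanged, and $T$ tends uniformly to $T^+/\rho$ as $x',x''\to x$. Hence $\rho_p(\la)=\rho$.

Finally, if $p=1$ and $\la=K(K-1)/2$, then $x=K^2/2$ makes both sides of (\ref{xeq}) equal to $K^2/(K^2-1)$.
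\qqed

\subsection*{Proof of Theorem \ref{T3}}

\step{Upper bound:} Suppose that $T^+\ge rT>0$ on $[1,\la]$, where $r\ge1$ and $\la\ge3$. Put
$$
t=T(1),\qquad\tau=rT(\la),\qquad s=\tau-t,\qquad J=\int_1^\la T,\qquad S=T(1)+T(\la).
$$
By (F2), $T^+(Q)\ge QT^+(1)\ge Qt$ on $[0,1]$. Moreover, $T^+\ge rT$ on $[1,\la]$ and $T^+\ge\tau$ on $[\la,\infty)$. The function
$$
z\mapsto(\tau-z)_+-(t-s-z)_+
$$
is non-increasing, and it vanishes for $z\ge\tau$. Substituting the three lower bounds for $z=T^+(Q)$ and integrating, we obtain, for any $y\in[0,1]$,
\begin{align*}
U^+(\tau)-U^+(t-s)&\le\int_0^1(\tau-Qt)\,dQ-\int_0^y(t-s-Qt)\,dQ+\int_1^\la(\tau-rT)\\
&=\la\tau-t-rJ+sy+\tfrac12t(1-y)^2.
\end{align*}
On the other hand, $U(t)=t-V(1)$ and $U(\tau)\ge\la\tau-V(\la)$. Lemma \ref{L4} therefore gives
$$
U^+(\tau)-U^+(t-s)\ge U(\tau)-U(t)\ge\la\tau-t-J.
$$
Take $y=3-2\sqrt2$, so that $(1-y)^2=4y$. Then
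\begin{equation}\label{up}
(r-1)J\le y(s+2t)=y(t+\tau)\le yrS.
\end{equation}

It remains to estimate $J$. Lemma \ref{L1}(a) with $p=1$ and $x=\sqrt\la$ gives
$$
(\sqrt\la-1)T(1)\le V(\sqrt\la)\le\ga_0\sqrt\la+\ga_1/2.
$$
Since $\ga_1\le T(\la)$, it follows that $\ga_0\ge T(1)-S/\sqrt\la$. Also, $V(\la)=\la(T(\la)+\ga_0)/2$ and $V(1)\le T(1)\le S/2$. Hence
$$
J=V(\la)-V(1)\ge\tfrac12S(\la-\sqrt\la-1).
$$
Together with (\ref{up}), this gives $1-1/r\le2y/(\la-\sqrt\la-1)$, as required. In particular, the upper limit of $\la(\rone(\la)-1)$ is at most $6-4\sqrt2$.

\step{Lower bound:} Put $\om=\sqrt2-1$. Fix $n\ge3$, and let $\eta=2\om/n$ and $x_j=1+j\eta$ for $0\le j\le n$. These points are symmetrical about $\sqrt2$. Let $F$ be the continuous function that equals $2-\sqrt2\,t$ on $[x_1,x_{n-1}]$, vanishes outside $(x_0,x_n)$, and is linear on the two remaining gaps. Then $F(t)\le2-\sqrt2\,t$ on $[1,x_{n-1}]$.

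The values $F(x_1),\dots,F(x_{n-1})$ decrease strictly and have sum zero. Therefore
$$
\ka_i=\frac3\eta\sum_{j=1}^iF(x_j)>0\qquad(1\le i\le n-2).
$$
For each such $i$, take a block of weight $\ka_i$ with the knots $(x_{i-1},x_i,x_{i+1},x_{i+2})$. Its function $P_B^+-P_B$ equals $\ka_i\eta/3$ at $x_i$, equals $-\ka_i\eta/3$ at $x_{i+1}$, and vanishes at the other points $x_j$. Hence these functions add up to $F$.

Add one more block, with a large weight $M$ and the knots $(0,1,1+2/M,2)$. At $t=1+2/M$ it has $P_B^+=1$ and $P_B=2$. Thus $P_B^+-P_B\le-(2-t)$ on $[1+2/M,2]$. The one-link configuration of Lemma \ref{L2} therefore satisfies
$$
P^+(t)-P(t)\le2-\sqrt2\,t-(2-t)=-\om t\qquad\mbox{for}\quad1+2/M\le t\le x_{n-1}.
$$
The slope of $P$ is at most $M+C$, where $C=\sum\ka_i$ does not depend on $M$. For $t$ in the above interval and $Q=P^+(t)$, we have $T^+(Q)=t$ and $P(t)-P(T(Q))\ge\om t$. Hence $t-T(Q)\ge\om t/(M+C)$, and so
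$$
T^+(Q)\ge\Big(1+\frac\om{M+C}\Big)T(Q)>0.
$$
As $M\to\infty$ with $n$ fixed, these total flows range from $P^+(1+2/M)=1+O(1/M)$ to $P^+(x_{n-1})=(2\om-\eta)M+O(1)$. If $M=\la/(2\om-2\eta)$ and $\la$ is large, the range has width at least $\la$. Thus
$$
\liminf_{\la\to\infty}\la\,(\rone(\la)-1)\ge\om(2\om-2\eta).
$$
Letting $n\to\infty$ gives the lower bound $2\om^2=6-4\sqrt2$.
\qqed

\section{Conclusions and Further Research}

In linear networks with one origin and one destination, the effect of a new link is limited only by continuity, piecewise linearity and the integral condition (\ref{VV}). Every such effect is produced by variants of the symmetrical four-node network that share one link. The paradox may therefore disappear and return any finite number of times. Its relative size is much more restricted. The increase that can be sustained on a range of width $\la$ is asymptotically $1/(2\la)$ for an arbitrary set of new links, and $(6-4\sqrt2)/\la$ for one link.

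Some questions are left open. The construction for Theorem \ref{T1} uses links with zero delay parameter, and we have not determined which effects remain possible when all delay parameters are positive. The exact value of $\rone(\la)$ for a finite $\la>1$ has not been found. It would also be of interest to find the limit in Theorem \ref{T3} when a fixed number $k\ge2$ of links may be added. If this limit exists, it lies between $6-4\sqrt2$ and $1/2$.

\end{document}
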